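\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Optimal Approximation Factors for Squared-Error Rate-Distortion Estimation from Black-Box Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample-based estimators of the rate-distortion (RD) function have a cost that grows exponentially with the rate. A natural remedy is to give the estimator a generative model of the source. We determine how much this helps in the worst case, for bounded sources in $\R^d$ under squared error, when the model is a black box that samples Gaussian tilts of the source. If the sampler is exact at every query point, as ideal Monte Carlo on the energy of the source would be, polynomially many queries give the RD function and a test channel within a factor $2$ in distortion, up to a small additive error. If it is accurate only on average over noisy observations, as is expected of a diffusion model, the factor is $4$. Our main result is that both factors are optimal. Every smaller constant requires $e^{cd}$ queries for some $c>0$, even with unlimited computation, model error at most $e^{-cd}$ and a tolerance of $cd$ nats in rate. For test channels, the bound remains true when $e^{cd}$ bits of parameters may be fitted to the source in any way.
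\end{abstract}

\section{Introduction}

The rate-distortion (RD) function \cite{shannon} is the benchmark for lossy compression. Its value says how far a codec is from the limit, and the optimal conditional distribution, or test channel, says how an ideal codec behaves. The Blahut-Arimoto algorithm \cite{blahut} computes both on small alphabets, but it does not scale to high-dimensional data.

Recent methods use variational autoencoders \cite{sandwich}, generator networks \cite{nerd}, particles \cite{wgd} or energy-based models (EBMs) \cite{liguyot,ebrd}; see \cite{survey} for a survey. Our starting point is the energy-based RD (EBRD) method of Wu, Xu, Chen, Wu and Zhang \cite{ebrd}. It treats the RD dual as a free energy and learns a single energy function. The test channel is obtained by adding the distortion to this energy and running Markov chain Monte Carlo (MCMC). Like the estimator of \cite{nerd}, it loses accuracy at high rates, where exponentially many samples are needed.

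An energy function offers more than samples, however. One can tilt it towards any chosen point and so explore the source locally. Diffusion models offer a similar operation. This leads to the question studied here: \emph{if the source has been modeled well and sampling is no longer an obstacle, can one compute the RD function and the optimal test channel?}

Several known bounds suggest that one can come close. A Gaussian test channel loses at most half a bit per dimension \cite{zamirfeder}, and such channels can be implemented with diffusion models \cite{diffc}. Requiring the reproduction to have the law of the source at most doubles the distortion \cite{blau}; related self-couplings appear in \cite{liu}. The mutual information of a Gaussian channel can be compared with pairwise free energies \cite{haussler,kolchinsky} and bounded through the RD function \cite{aghapour,wainwright}. These results concern particular formulas and channels. They leave open whether an adaptive algorithm, or a well-trained network, could close the remaining gap. Query lower bounds for diffusion models are known for the task of sampling \cite{xunprice,settling}. We know of none for RD estimation.

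In this paper, we show that the gap cannot be closed, and we find its exact size. We consider bounded sources under squared error and two kinds of black-box access, defined in Section~\ref{sec:oracle}. The best worst-case factors in distortion are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Sampler for Gaussian tilts & Polynomially many queries give & $e^{\Omega(d)}$ queries are needed for\\
\hline
exact at every point & factor $2$ (3 dB) & any constant below $2$\\
accurate on average & factor $4$ (6 dB) & any constant below $4$\\
\hline
\end{tabular}
\end{center}
Each entry holds both for estimating the RD function and for producing a test channel. The upper bounds (Theorem~\ref{thm:upper}) come from one short algorithm that builds on the known inequalities above. The main contribution is the pair of matching lower bounds (Theorem~\ref{thm:lower}). We construct sources made of small clusters that allow a saving in rate, but that no adaptive sequence of subexponentially many queries can detect. One consequence is that the test channels obtained from the energy of the source itself, with no RD training, already have the best worst-case factor.

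\section{Preliminaries}

\subsection{Rate-Distortion Theory}

Logarithms are natural and $|\cdot|$ is the Euclidean norm. Let $\mathcal P_d$ be the set of distributions on the ball $\{x\in\R^d:|x|\le\sqrt d\}$. It includes all distributions on $[-1,1]^d$. For $X\sim P\in\mathcal P_d$, the RD function and the free energy are
\begin{equation*}
R(D)=\inf_{P_{Y|X}:\,\E|X-Y|^2\le D}I(X;Y),\qquad
F(\beta)=\inf_{P_{Y|X}}\big\{I(X;Y)+\beta\,\E|X-Y|^2\big\}.
\end{equation*}
Clearly $R(D)\ge F(\beta)-\beta D$ for all $\beta\ge0$. The rate of a channel always means $I(X;Y)$.

\subsection{Generative Models as Sampling Oracles}\label{sec:oracle}

For $y\in\R^d$ and $s\ge0$, the Gaussian tilt of the source is
\begin{equation*}
P_{y,s}(\mathrm dx)\ \propto\ e^{-s|x-y|^2/2}\,P(\mathrm dx).
\end{equation*}
Thus $P_{y,0}=P$. For $s>0$, the tilt is the posterior law of $X$ given $U_s=y$, where $U_s=X+Z/\sqrt s$ and $Z\sim\cN(0,I_d)$ is independent of $X$. An \emph{oracle} is a Markov kernel $O(\cdot\,|\,y,s)$ with values in the ball. A query $(y,s)$ returns a fresh sample from it.

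\begin{itemize}
\item The \emph{exact oracle} is $O(\cdot\,|\,y,s)=P_{y,s}$ for all $(y,s)$. If $P$ has energy $E$, this is perfect MCMC for the energy $E(x)+s|x-y|^2/2$. It is the restricted Gaussian oracle of \cite{rgo}.
\item A \emph{learned oracle with error $\tau$} is any kernel with $O(\cdot\,|\,y,0)=P$ and
\begin{equation*}
\E\,\TV\big(O(\cdot\,|\,U_s,s),\,P_{U_s,s}\big)\le\tau\qquad\text{for every }s>0.
\end{equation*}
This idealizes a diffusion model run backwards from a noisy observation. It must be accurate on inputs like those it was trained on, and may be wrong elsewhere.
\end{itemize}
Throughout, $\kappa=2$ in the exact model and $\kappa=4$ in the learned model.

\subsection{Connection between the Free Energy and Resampling}

Each model has a natural channel that resamples the source near its input. For $\beta>0$ let
\begin{equation}\label{eq:channel}
Y_\beta\sim P_{X,\beta}\quad(\kappa=2),\qquad\qquad Y_\beta\sim P_{U_{2\beta},\,2\beta}\quad(\kappa=4),
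\end{equation}
and let $Y_0$ be an independent copy of $X$. Put
\begin{equation*}
\Delta(\beta)=\E|X-Y_\beta|^2,\qquad G(\beta)=\frac12\int_0^\beta\Delta(t)\,\mathrm dt .
\end{equation*}
The comparisons between $F$ and $G$ below are essentially known. For $\kappa=2$ the argument is that of \cite{blau}. For $\kappa=4$, the bound $F(\beta/4)\le G(\beta)$ also follows from the Bhattacharyya bound in \cite{haussler,kolchinsky}. We give a proof because we need the rates of these specific channels.

\begin{lemma}\label{lem:sandwich}
In both cases $\Delta$ is nonincreasing, and
\begin{equation*}
F(\beta/\kappa)\ \le\ I(X;Y_\beta)+\frac{\beta}{\kappa}\Delta(\beta)\ \le\ G(\beta)\ \le\ F(\beta).
\end{equation*}
\end{lemma}

\begin{proof}
The first inequality is the definition of $F$. Let $Y$ be the output of an arbitrary channel.

\emph{Case $\kappa=2$.} The function $-\E\log\int e^{-\beta|X-x'|^2/2}P(\mathrm dx')$ is concave in $\beta$, vanishes at $0$ and has derivative $\Delta/2$. So it equals $G$, and $\Delta$ is nonincreasing. Moreover,
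\begin{equation*}
I(X;Y_\beta)\le\E\,\KL(P_{X,\beta}\|P)=G(\beta)-\beta\Delta(\beta)/2 .
\end{equation*}
Let $X'$ be a conditionally independent copy of $X$ given $Y$. Then $X'\sim P$, $I(X;X')\le I(X;Y)$ and $\E|X-X'|^2\le2\E|X-Y|^2$. The Gibbs variational principle gives $G(\beta)\le I(X;X')+\frac\beta2\E|X-X'|^2$. Hence $G\le F$.

\emph{Case $\kappa=4$.} Write $U=U_{2\beta}$. Here $\Delta(\beta)$ is twice the minimum mean square error of $X$ given $U$, so it is nonincreasing. The I-MMSE formula \cite{gsv} states that $\frac{\mathrm d}{\mathrm ds}I(X;U_s)=\frac12\E|X-\E[X|U_s]|^2$. Therefore $G(\beta)=I(X;U)$. Taking $Z$ independent of $(X,Y)$, we get
\begin{equation*}
I(X;U)\le I(X;Y)+I(X;U|Y)\le I(X;Y)+\beta\,\E|X-Y|^2,
\end{equation*}
where the last step uses $\cN(Y,I_d/2\beta)$ as a reference law for $U$. Hence $G\le F$.

Finally, $X$ and $Y_\beta$ are conditionally i.i.d.\ given $U$. So $G(\beta)-I(X;Y_\beta)=I(X;U|Y_\beta)$, the law of $U$ given $Y_\beta$ is $\cN(Y_\beta,I_d/2\beta)$, and exchangeability gives $\E\langle U-Y_\beta,X-Y_\beta\rangle=\Delta/2$. The Donsker-Varadhan inequality with the test function $\beta\langle U-Y_\beta,X-Y_\beta\rangle$ now yields $I(X;U|Y_\beta)\ge\beta\Delta/2-\beta\Delta/4$.
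\end{proof}

\section{Estimating the Rate-Distortion Function by Resampling}

\subsection{The Resampling Estimator}

Since $G$ is an integral of bounded expectations, it can be computed by thermodynamic integration, as in \cite{merhav,huang}. No average of exponentials is needed, so the cost does not grow exponentially with the rate. Algorithm~\ref{alg} gives the procedure.

\begin{algorithm}[h]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Resampling Estimator}\label{alg}
\begin{algorithmic}
\REQUIRE An oracle, $\kappa\in\{2,4\}$ and $\varepsilon\in(0,1)$.
\STATE Set $h=\varepsilon/(16d)$ and $\beta_j=jh$.
\STATE Let $L$ be the least integer with $d(1+\log(1+2\beta_L))\le\varepsilon\beta_L/4$, and set $\zeta=\varepsilon/(4\beta_L)$.
\FOR{$j=0,\dots,L$}
\STATE Use the oracle to draw $\lceil32d^2\zeta^{-2}\log(200(L+1))\rceil$ independent pairs $(X,Y_{\beta_j})$ as in \eqref{eq:channel}.
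\STATE Let $\widehat\Delta_j$ be their mean squared distance, and set $\widehat G_j=\frac h2\sum_{i=1}^j(\widehat\Delta_i-\zeta)$.
\ENDFOR
\RETURN $\widehat R(D)=\max_{0\le j\le L}\,(\widehat G_j-\beta_jD)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $P\in\mathcal P_d$. Suppose the oracle is exact ($\kappa=2$), or is learned with error at most a suitable inverse polynomial in $d/\varepsilon$ ($\kappa=4$). Algorithm~\ref{alg} uses $\mathrm{poly}(d/\varepsilon)$ queries and arithmetic operations. With probability at least $0.99$, for all $D\ge0$,
\begin{equation}\label{eq:bracket}
R(\kappa D+\varepsilon)-\varepsilon\ \le\ \widehat R(D)\ \le\ R(D).
\end{equation}
On the same event, the numbers $\widehat\Delta_j$ determine for each $D$ a channel that makes one query, has distortion at most $\kappa D+\varepsilon$, and has rate at most $\widehat R(D)+\varepsilon$.
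\end{theorem}

\begin{proof}
Both $L$ and $1/\zeta$ are polynomial in $d/\varepsilon$, and $\zeta\le\varepsilon/16$. Squared distances are at most $4d$, so an oracle error $\tau\le\zeta/(8d)$ causes a bias of at most $\zeta/2$. By Hoeffding's inequality, with probability at least $0.99$ we have $|\widehat\Delta_j-\Delta(\beta_j)|\le\zeta$ for all $j$. Since $\Delta$ is nonincreasing,
\begin{equation*}
\widehat G_j\le G(\beta_j)\le\widehat G_j+\beta_L\zeta+2dh .
\end{equation*}
Together with $G\le F$, this proves $\widehat R\le R$.

The channel $X\mapsto U_{2\beta}$ shows that $F(\beta)\le\frac d2(1+\log(1+2\beta))$. Hence $\Delta(\beta_L)\le2G(\beta_L)/\beta_L\le\varepsilon/4$, and there is a first index $j$ with $\widehat\Delta_j\le\kappa D+\varepsilon/2$. If $j=0$, use $Y_0$, whose rate is $0$. Otherwise, choose at random between $Y_{\beta_{j-1}}$ and $Y_{\beta_j}$, with weights that make the estimated distortion equal to $\kappa D+\varepsilon/2$. The true distortion lies between $\kappa D$ and $\kappa D+\varepsilon/2+\zeta$. By convexity of mutual information and Lemma~\ref{lem:sandwich}, the rate is at most
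\begin{equation*}
G(\beta_j)-\beta_{j-1}D\le\widehat G_{j-1}-\beta_{j-1}D+\beta_L\zeta+4dh\le\widehat R(D)+\varepsilon/2 .
\end{equation*}

A learned oracle produces an output $\widetilde Y$ that can be coupled with the ideal output $Y$ so that $\Pr(\widetilde Y\ne Y)\le\tau$. Round it to a grid by a map $\phi$ that moves points by at most $\varepsilon/(20\sqrt d)$ and takes $\exp(O(d\log(2d/\varepsilon)))$ values on the ball. The distortion grows by at most $4d\tau+\varepsilon/4$. Also
\begin{equation*}
I(X;\phi(\widetilde Y))\le I(X;Y)+H(\phi(\widetilde Y)\,|\,\phi(Y)),
\end{equation*}
and Fano's inequality bounds the last term by $\varepsilon/2$ for an inverse polynomial $\tau$. This proves the claim about the channel, which implies the first inequality in \eqref{eq:bracket}.
\end{proof}

\subsection{Relation with Energy-Based Models}

The EBRD channel \cite{ebrd} has conditional energy $E_\theta(y)+\beta|x-y|^2$, where $E_\theta$ is trained for the given $\beta$. A classical EBM is instead trained to equal the energy of the source. It is observed in \cite{ebrd} that the two training procedures merge as $\beta\to\infty$.

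For $\kappa=2$, the channel $Y_{2\beta}$ is the EBRD channel with the classical energy in place of $E_\theta$, and $G(2\beta)$ is its EBRD loss. So RD training can gain at most a factor $2$ in distortion over a perfect classical EBM. The next section shows that, with black-box access and subexponential resources, no fixed part of this gain can be guaranteed.

\section{Optimality of the Two Factors}

An \emph{oracle channel} is a randomized algorithm that receives $x$, queries the oracle adaptively, and outputs a point $Y\in\R^d$. We place no limit on computation.

\begin{theorem}\label{thm:lower}
Let $1\le\kappa'<\kappa$. There is $c>0$ such that, for every sufficiently large $d$, the following holds at some distortion $D\ge cd$. An instance means a source in $\mathcal P_d$ together with its exact oracle if $\kappa=2$, or with a learned oracle of error $e^{-cd}$ if $\kappa=4$.
\begin{enumerate}
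\item[(a)] No algorithm making at most $e^{cd}$ queries can, on every instance, output with probability at least $2/3$ a number in
\begin{equation*}
\big[\,R(\kappa'D)-cd,\ R(D)+cd\,\big].
\end{equation*}
\item[(b)] Consider any family of at most $\exp(e^{cd})$ oracle channels, each making at most $e^{cd}$ queries. There is an instance on which every member of the family with $\E|X-Y|^2\le\kappa'D$ has
\begin{equation*}
I(X;Y)\ge R(D)+cd .
\end{equation*}
\end{enumerate}
\end{theorem}

In part (b), the member may be chosen with full knowledge of the source. The family can therefore consist of all settings of an architecture with $e^{cd}$ bits of parameters, and the method of training is irrelevant.

\subsection{Sources with Hidden Clusters}

We compare two random sources with $N$ atoms each. In the first, the atoms are independent, and a unit of distortion saves at most $\beta_0$ nats. In the second, they form small clusters. Replacing each atom by the center of its cluster saves almost $\kappa\beta_0$ nats per unit of distortion. The clusters are hidden in the following sense: under every query, the other members of the cluster of a known atom are outweighed, either by that atom or by a background measure of negligible mass.

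We work in the ball of radius $5\sqrt d$; dividing all points by $5$ at the end gives sources in $\mathcal P_d$. Fix $\eta\in(0,1/10)$ such that
\begin{equation}\label{eq:eta}
\frac{\kappa-10\eta}{1+\eta}>(1+\eta)\kappa' .
\end{equation}
The other constants are chosen in this order: $\beta_0$ large, $\sigma\in(0,1]$, $a>0$ small, and $\delta>0$ small. Each depends only on the earlier ones, and $d\to\infty$ last. Put $\lambda=(\kappa-10\eta)\beta_0$.

\emph{Clusters.} Let $n=d$ if $\kappa=2$, and $n=\lfloor d/2\rfloor$ if $\kappa=4$. Set $K=\lfloor e^{\lambda a\sigma^2n}\rfloor$. Draw $\Gamma\sim\cN(0,(1-a)I_n)$ and, given $\Gamma$, independent vectors $\Xi_1,\dots,\Xi_K\sim\cN(\Gamma,aI_n)$. A cluster $X_1,\dots,X_K$ with center $C$, and a target size $N_*$, are defined as follows.
\begin{itemize}
\item If $\kappa=2$, take $\sigma=1$, $X_l=\Xi_l$, $C=\Gamma$ and $N_*=(2e^{1-\delta}\beta_0)^{n/2}$.
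\item If $\kappa=4$, take $\sigma$ small, $X_l=(S,\sigma\Xi_l)$ and $C=(S,\sigma\Gamma)$. The sign vector $S$ is uniform on $\{\pm1\}^n$, independent of the rest, and common to the cluster. Append a zero coordinate if $d$ is odd. Put
\begin{equation*}
s_1=8(1-2\eta)\beta_0,\qquad p=\Pr\big(\cN(0,1)\le-\sqrt{s_1}\big),\qquad N_*=e^{n(\log2-p/4)} .
\end{equation*}
\end{itemize}
Members of a cluster are called \emph{siblings}. They are conditionally i.i.d.\ given $C$. Let $\nu$ be the law of $X_1$. For a point $x$ in its support, write $\xi$ for its Gaussian block divided by $\sigma$. Define the shell $\cT=\{x:\,(1-\delta)n\le|\xi|^2\le(1+\delta)n\}$.

\emph{Sources.} Let $M=\lfloor N_*/K\rfloor$ and $N=MK$. For small $a$, the number $M$ is exponential in $d$ and $N_*/2\le N\le N_*$. A \emph{scattered code} consists of $N$ independent points with law $\nu$. A \emph{clustered code} consists of $M$ independent clusters. Code points that lie in $\cT$ are \emph{retained}. Let the background $\mu$ be the measure $e^{-\delta n}N\nu$ restricted to $\{|\xi|\le5\sqrt n\}$. For either code, the source is
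\begin{equation*}
P\ \propto\ \mu+\sum_{x\text{ retained}}\mathbf 1_x ,
\end{equation*}
where $\mathbf 1_x$ is the unit mass at $x$.

\emph{Oracles.} To each query $(y,s)$ we attach a set $A(y,s)$ that does not depend on the code. In the exact model, $A(y,s)=\R^d$. Define
\begin{equation}\label{eq:wb}
w(x)=e^{-s|x-y|^2/2}\,\mathbf 1\{x\in\cT\cap A(y,s)\},\qquad b=\int e^{-s|x-y|^2/2}\mu(\mathrm dx)>0 .
\end{equation}
The oracle gives each code point $x$ an independent exponential clock of rate $w(x)$, and gives the background a clock of rate $b$. If the clock of a code point rings first, that point is returned. Otherwise a sample from the tilted background is returned. The output law is $P_{y,s}$ conditioned to avoid the code points outside $A(y,s)$. We also let algorithms see the winning time, and whether the background won. This can only help them.

The geometry of the construction enters only through the next proposition, which is proved in the Appendix.

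\begin{proposition}\label{prop}
The constants, and for $\kappa=4$ the sets $A(y,s)$, can be chosen so that the following holds for some $\gamma>0$ and all large $d$. For all $x\in\cT$, $y\in\R^d$ and $s\ge0$:
\begin{enumerate}
\item[(P1)] $N\int_{\cT}e^{-\beta_0|x'-y|^2}\nu(\mathrm dx')\le1$.
\item[(P2)] With $w$ and $b$ as in \eqref{eq:wb},
\begin{equation*}
\E\bigg[\min\bigg\{1,\frac{\sum_{l\ge2}w(X_l)}{w(x)+b}\bigg\}\,\bigg|\,X_1=x\bigg]\le e^{-\gamma d}.
\end{equation*}
\item[(P3)] If $|x-y|^2\le4a\sigma^2n/\eta$, then $\Pr\big(\min_{l\ge2}|X_l-y|\le|x-y|\,\big|\,X_1=x\big)\le e^{-\gamma d}$.
\item[(P4)] $x\in A(y,0)$, and $\Pr\big(x\notin A(x+Z/\sqrt s,\,s)\big)\le e^{-\gamma d}$ if $s>0$.
\end{enumerate}
\end{proposition}

The total variation distance between the output law and $P_{y,s}$ is the posterior mass of the avoided points. Its mean at $y=U_s$ is the probability that $X$ itself is avoided. By (P4), the oracle is therefore a learned oracle with error $e^{-\gamma d}$ for every code. For $\kappa=2$ it is exact.

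\subsection{Rates of the Two Sources}

Set $D=(1+\eta)a\sigma^2n$. For a point $X$ of a clustered code and an output $Y$, say that \emph{confusion} occurs if $X\in\cT$, $|X-Y|^2\le4a\sigma^2n/\eta$, and some sibling of $X$ is at least as close to $Y$ as $X$ is.

\begin{lemma}\label{lem:rates}
With probability $1-o(1)$, at least $N/2$ points are retained and the following bounds hold, with deterministic $o(d)$ terms. For the scattered code,
\begin{equation}\label{eq:null}
R(\kappa'D)\ge\log N-\beta_0\kappa'D-o(d).
\end{equation}
For the clustered code,
\begin{equation}\label{eq:planted}
R(D)\le\log N-\frac{\lambda D}{1+\eta}+o(d),
\end{equation}
and every channel satisfies
\begin{equation}\label{eq:fano}
I(X;Y)\ge\log N-(1+\eta)\beta_0\,\E|X-Y|^2-p_{\rm conf}\log K-o(d).
\end{equation}
Here $p_{\rm conf}$ is the probability of confusion when the input is uniform on the retained points.
\end{lemma}

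\begin{proof}
Since $\nu(\cT^c)$ is exponentially small, Markov's inequality shows that $N'=(1-o(1))N$ points are retained with probability $1-o(1)$. The background then has probability at most $2e^{-\delta n}$ under $P$.

With probability $1-o(1)$, the mean squared distance from the points of the clustered code to their centers is at most $(1+\eta/2)a\sigma^2n$. Map each retained point to its center and the background to $0$. The distortion is at most $D$ and the rate is at most $\log(M+1)$. This proves \eqref{eq:planted}.

For the lower bounds, regard a scattered code as $N$ clusters of size one. Let $m_i(y)$ be the maximum of $e^{-\beta_0|x-y|^2}$ over the retained points $x$ of cluster $i$, or $0$ if there are none. For fixed $y$, these are independent variables in $[0,1]$, and their means sum to at most $1$ by (P1). Hence $\Pr(\sum_im_i(y)\ge d^2/e)\le\exp(e-1-d^2/e)$.

Projecting $y$ onto the ball of radius $5\sqrt d$ can only increase this sum. On that ball, its logarithm is $20\beta_0\sqrt d$-Lipschitz. A union bound over a net with $e^{O(d\log d)}$ points gives, with probability $1-o(1)$,
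\begin{equation}\label{eq:list}
\sup_y\sum_im_i(y)\le d^2 .
\end{equation}

First let $X$ be uniform on the retained points, and let $J$ be its cluster. Then
\begin{equation*}
I(X;Y)=\log N'-H(J|Y)-H(X|J,Y).
\end{equation*}
By \eqref{eq:list}, $m_i(y)/d^2$ is a subprobability vector in $i$. Therefore $H(J|Y)\le\beta_0\E|X-Y|^2+2\log d$. For the scattered code, $H(X|J,Y)=0$. For the clustered code, guess $X$ to be the point of cluster $J$ nearest to $Y$. Fano's and Markov's inequalities give
\begin{equation*}
H(X|J,Y)\le\log2+\Big(p_{\rm conf}+\frac{\eta\,\E|X-Y|^2}{4a\sigma^2n}\Big)\log K\le\log2+p_{\rm conf}\log K+\eta\beta_0\E|X-Y|^2,
\end{equation*}
because $\log K\le4\beta_0a\sigma^2n$.

Now let $X\sim P$, and let $\pi\ge1-2e^{-\delta n}$ be the probability that $X$ is a code point. This event is determined by $X$. So the mutual information and the distortion are each at least $\pi$ times their values conditioned on it. This proves \eqref{eq:null} and \eqref{eq:fano}.
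\end{proof}

\subsection{Estimation of the Rate-Distortion Function}

Revealing the winning times makes the likelihood factorize over the code points. A similar auxiliary variable is used for normalized random measures in \cite{jlp}.

\begin{lemma}\label{lem:tv}
For any algorithm making at most $q\le M$ queries, the laws of the transcript under a random scattered code and a random clustered code are within total variation distance $q^2/M+2q^2e^{-\gamma d}$.
\end{lemma}

\begin{proof}
We may fix the coins of the algorithm and assume that it makes exactly $q$ queries. Let $w_j,b_j$ be the quantities \eqref{eq:wb} for query $j$, and let $T_j$ be the winning time. Put $\Lambda_j=b_j+\sum_xw_j(x)$, where the sum is over the code. Given the code and the past, a code point $x$ wins at time $T_j$ with density $w_j(x)e^{-T_j\Lambda_j}$. The background wins with density $b_je^{-T_j\Lambda_j}$.

The function $g=\sum_jT_jw_j$ is determined by the transcript. In the product of the above densities, a code point $x$ that is never returned appears only through the factor $e^{-g(x)}$. Let $x_1,\dots,x_m$ be the distinct code points returned, in order of appearance. We sum over their possible indices in the code and integrate out all other points.

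Write $z=\int e^{-g}\mathrm d\nu\le1$ and $(N)_m=N(N-1)\cdots(N-m+1)$. Absorb all factors common to the two codes, including $\prod_ie^{-g(x_i)}\nu(\mathrm dx_i)$, into a reference measure on transcripts. Under the scattered code, the transcript has density
\begin{equation*}
f_0=(N)_m\,z^{N-m}.
\end{equation*}
Under the clustered code, keep only the terms in which $x_1,\dots,x_m$ lie in different clusters. The law of the transcript then dominates the measure with density
\begin{equation*}
f_1=(M)_mK^m\,\Big(\E\,e^{-\sum_{l\ge1}g(X_l)}\Big)^{M-m}\,\prod_{i=1}^m\E\Big[e^{-\sum_{l\ge2}g(X_l)}\,\Big|\,X_1=x_i\Big].
\end{equation*}
The expectations are over one fresh cluster, with $g$ fixed.

By Jensen's inequality,
\begin{equation*}
\E\,e^{-\sum_{l\ge1}g(X_l)}=\E\big(\E[e^{-g(X_1)}|C]\big)^K\ge z^K .
\end{equation*}
Also $z^{K(M-m)}\ge z^{N-m}$ and $(M)_mK^m/(N)_m\ge1-q^2/M$. Since $1-e^{-\sum_jt_j}\le\sum_j\min\{1,t_j\}$ for $t_j\ge0$, we obtain
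\begin{equation*}
1-\frac{f_1}{f_0}\le\frac{q^2}M+\sum_{i=1}^m\sum_{j=1}^q\E\Big[\min\Big\{1,\,T_j\sum_{l\ge2}w_j(X_l)\Big\}\,\Big|\,X_1=x_i\Big].
\end{equation*}

Under the scattered code, $E_j=T_j\Lambda_j$ is a standard exponential variable, and $T_j\le E_j/(w_j(x_i)+b_j)$ for every $i$. By (P2), which holds for every query and every point of $\cT$, the $(i,j)$ term is at most $(1+E_j)e^{-\gamma d}$. The total variation distance is at most the mean of $(1-f_1/f_0)_+$ under the scattered code, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
By \eqref{eq:eta}, the right side of \eqref{eq:null} exceeds that of \eqref{eq:planted} by a positive constant times $d$. So, for small $c$, a fixed threshold separates the permitted outputs for the two kinds of code whenever Lemma~\ref{lem:rates} applies. An algorithm as in (a) would distinguish them with advantage $1/3-o(1)$. For small $c$ and $q\le e^{cd}$, Lemma~\ref{lem:tv} bounds this advantage by $o(1)$, a contradiction.
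\end{proof}

\subsection{Reconstruction of the Conditional Distribution}

By \eqref{eq:fano}, a channel can profit from the clusters only if it causes confusion. We show that it cannot do so, even if its parameters depend on the entire code.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Put $q=e^{cd}$ and draw a clustered code with clusters $\Psi_1,\dots,\Psi_M$. Let $\alpha$ be the member of the family with the largest probability of confusion on this code. It is a function of the code, and $H(\alpha)\le q$.

Independently, choose a uniform subset $\cJ\subset\{1,\dots,M\}$ of size $m=\lceil\sqrt M\rceil$, a uniform index $J\in\cJ$, and a uniform point $X$ of $\Psi_J$. Then $X$ is uniform on the code. Run channel $\alpha$ on $X$. We bound the probability of confusion by changing this experiment in three steps. If the same clocks and coins are used, deleting points from the oracle changes a run only when one of the deleted points would have won a query.

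\emph{Step 1.} Delete the clusters with indices in $\cJ\setminus\{J\}$ from the oracle, keeping $\alpha$ unchanged. Given $J$, the original run is independent of $\cJ$, and it returns points from at most $q$ clusters. So the run changes with probability at most $qm/M$.

\emph{Step 2.} Let $\Psi_{\rm out}$ denote the clusters with indices outside $\cJ$. The experiment now depends on the code only through $\alpha$, $\Psi_{\rm out}$ and $\Psi_J$. Since the clusters are independent,
\begin{equation*}
I(\alpha;\Psi_J\,|\,\cJ,J,\Psi_{\rm out})\le\frac1m\,I\big(\alpha;(\Psi_i)_{i\in\cJ}\,\big|\,\cJ,\Psi_{\rm out}\big)\le\frac qm .
\end{equation*}
Replace $\Psi_J$ by a fresh independent cluster, both in the oracle and in the choice of $X$. By Pinsker's inequality, the probability of confusion changes by at most $\sqrt{q/m}$.

\emph{Step 3.} Delete the siblings of $X$ from the oracle. The resulting run is conditionally independent of the siblings given $X$. At any query of this run, the chance that a sibling would have won is at most the minimum appearing in (P2). So for $X\in\cT$ the run changes with probability at most $qe^{-\gamma d}$.

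In the final experiment, $Y$ is conditionally independent of the siblings given $X$. By (P3), confusion has probability at most $e^{-\gamma d}$. In the original experiment it therefore has probability at most
\begin{equation*}
qm/M+\sqrt{q/m}+(q+1)e^{-\gamma d},
\end{equation*}
which is $o(1)$ for small $c$.

Conditioning on a retained input at most doubles this probability when $N'\ge N/2$. Hence some code satisfies Lemma~\ref{lem:rates} and has $p_{\rm conf}=o(1)$ for $\alpha$, and thus for every member of the family. For a member with distortion at most $\kappa'D$, \eqref{eq:planted} and \eqref{eq:fano} give
\begin{equation*}
I(X;Y)-R(D)\ge\Big(\frac{\kappa-10\eta}{1+\eta}-(1+\eta)\kappa'\Big)\beta_0D-o(d).
\end{equation*}
By \eqref{eq:eta}, this is at least $cd$ for small $c$.
\end{proof}

\subsection{Discussions}

\emph{Normalization factors and scores.} The proofs allow the algorithm to see the winning times. In the exact model, their mean is inversely proportional to the normalization factor of $P_{y,s}$. Repeated queries thus estimate this factor with exponentially small relative error. In both models, averaging the returned points gives a denoiser with exponentially small mean square error. After decreasing $c$, Theorem~\ref{thm:lower} covers algorithms that use such Monte Carlo estimates. So the intractability of normalization is not what causes the barrier.

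\emph{Smooth energies.} Our sources have atoms, but in the exact model this is inessential. Convolving with $\cN(0,tI_d)$ gives a smooth positive density with Gaussian tails. Its tilt at $(y,s)$ can be sampled by one query at $(y,s/(1+st))$ followed by a Gaussian step. A channel can be transferred between the two sources without increasing its rate, while its root mean square distortion grows by at most $\sqrt{td}$. For a small constant $t$, the factor $2$ is therefore also a barrier for the smoothed sources.

\emph{Block codes.} A block code yields an oracle channel: place $x$ at a random position, fill the other positions with source samples, and output the corresponding reproduction. The channel has the per-letter distortion of the code and at most its per-letter rate. So part (b) also applies to families of block codes, provided the block length and the number of queries sum to at most $e^{cd}$.

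\section{Conclusion}

We have determined the worst-case accuracy of squared-error RD estimation for bounded sources with black-box access to Gaussian tilts. The optimal factor in distortion is $2$ for an exact sampler and $4$ for a sampler that is accurate on average. The same factors govern the reconstruction of the test channel. A single resampling step attains them, and any smaller constant requires exponential resources.

The lower bounds use random sources of exponential description length, and the constant $c$ that we obtain shrinks as $\kappa'$ approaches $\kappa$. They do not exclude better results for structured data. They show that a guarantee of better accuracy must use further assumptions on the source, or a stronger form of access to it. Finding natural assumptions of this kind is a direction for future work.

\appendices
\section{Proof of Proposition~\ref{prop}}

Constants in $O(\cdot)$ depend only on $\eta$, $\beta_0$ and $\sigma$. For any $c_0>0$ depending only on these, $-c_0a+O(a^2+\delta)$ is negative once $a$, and then $\delta$, are small enough. We often use $\min\{1,\sum_lt_l\}\le\sum_l\min\{1,t_l\}$, and $\min\{1,t\}\le t^r$ for $0<r\le1$.

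\subsection{A Gaussian Estimate and Property (P3)}

\begin{lemma}\label{lem:gauss}
Condition on $X_1=x\in\cT$. Fix $u\in\R^n$ and put $v=|\xi-u|^2/n$ and $\omega=|u|^2/n$. Outside an event for $\Gamma$ of probability at most $2e^{-\delta^2n/4}$, for all $\theta>0$ and $l\ge2$,
\begin{equation}\label{eq:gauss}
\frac2n\log\E\Big[e^{-|\Xi_l-u|^2/(2\theta)}\,\Big|\,\Gamma\Big]\le-\log\Big(1+\frac a\theta\Big)-\frac{(1-\delta)\big((1-a)v+a\omega\big)-2\delta}{\theta+a}.
\end{equation}
\end{lemma}

\begin{proof}
The left side equals $-\log(1+a/\theta)-|\Gamma-u|^2/(n(\theta+a))$. Given $\Xi_1=\xi$, we have $\Gamma-u=k+\sqrt{a(1-a)}\,Z$, where $k=(1-a)\xi-u$ and $Z\sim\cN(0,I_n)$. Outside an event of the stated probability, $\langle k,Z\rangle\ge-\delta\sqrt n|k|$ and $|Z|^2\ge(1-\delta)n$. Then
\begin{equation*}
|\Gamma-u|^2\ge(1-\delta)\big(|k|^2+a(1-a)n\big)-\delta n .
\end{equation*}
Now use the identity $|k|^2=(1-a)|\xi-u|^2+a|u|^2-a(1-a)|\xi|^2$ and the bound $|\xi|^2\le(1+\delta)n$.
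\end{proof}

The quantities in (P2) and (P3) are bounded by $1$, so the exceptional event contributes at most $2e^{-\delta^2n/4}$ to each. We work outside it from now on. Recall that $\frac2n\log K\le2a\sigma^2\lambda$.

For (P3), let $\sigma u$ be the Gaussian block of $y$, so that $v\le4a/\eta$. Siblings differ only in this block. Hence
\begin{equation*}
\mathbf 1\{|X_l-y|\le|x-y|\}\le\exp\big((nv-|\Xi_l-u|^2)/(2\theta)\big).
\end{equation*}
Take $\theta=1/(4\sigma^2\lambda)$. By \eqref{eq:gauss} and $v=O(a)$, the conditional mean of the right side is at most $\exp\big(\frac n2(-4a\sigma^2\lambda+O(a^2+\delta))\big)$. A union bound over the siblings proves (P3) in both models.

\subsection{The Exact Oracle}

Property (P4) is trivial. On $\cT$, the density of $\nu$ is at most $(2\pi e^{1-\delta})^{-n/2}$. So the integral in (P1) is at most $(2e^{1-\delta}\beta_0)^{-n/2}=1/N_*$.

For (P2), note that the tilt of $\nu$ at $(y,s)$ is $\cN(u,\theta I_n)$, with $\theta=1/(1+s)$ and $u=sy/(1+s)$.

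\emph{Distant queries.} Suppose $|u|>3\sqrt n$, so that $|y|>3\sqrt n$. Consider the ball of radius $\sqrt n/2$ around $\frac52\sqrt n\,y/|y|$. Its points have norm at most $3\sqrt n$ and are closer to $y$ than every point of $\cT$. It contains a unit cube, so its $\nu$-measure is at least $e^{-6n}$. Thus $\sum_{l\ge2}w(X_l)/b\le Ke^{(6+\delta)n}/N$. This is exponentially small when $\beta_0$ is large and $a$ is small.

\emph{Other queries.} Suppose $|u|\le3\sqrt n$. Then $\cN(u,\theta I_n)$ gives probability at least $1/2$ to the ball of radius $5\sqrt n$. So $b\ge\frac12e^{-\delta n}b_0$, where $b_0=N\int e^{-s|x'-y|^2/2}\nu(\mathrm dx')$. Put $\theta_0=1/(2e\beta_0)$ and
\begin{equation*}
\psi_\theta(x')=(e\theta_0/\theta)^{n/2}\,e^{-|x'-u|^2/(2\theta)} .
\end{equation*}
For $x'\in\cT$ we have $w(x')/b_0=N^{-1}\theta^{-n/2}e^{|x'|^2/2-|x'-u|^2/(2\theta)}$, which lies between $\psi_\theta(x')$ and $2e^{\delta n}\psi_\theta(x')$. Hence the minimum in (P2) is at most
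\begin{equation}\label{eq:ratio}
4e^{2\delta n}\sum_{l\ge2}\min\Big\{1,\frac{\psi_\theta(X_l)}{\max\{\psi_\theta(x),1\}}\Big\}.
\end{equation}
We distinguish three ranges of $\theta$.

If $\theta\ge(1+\eta)e\theta_0$, then $\psi_\theta\le(1+\eta)^{-n/2}$ everywhere. So \eqref{eq:ratio} is exponentially small for small $a$.

If $\theta_0\le\theta\le(1+\eta)e\theta_0$, put $\ell=\log(e\theta_0/\theta)\in[-\eta,1]$. Then $1/\theta=2\beta_0e^\ell$ and $\frac2n\log\psi_\theta(x)=\ell-v/\theta$. The inequality $|u|^2\ge(1-\eta)|\xi|^2-|\xi-u|^2/\eta$ gives $\omega\ge1-2\eta-v/\eta$. Use $\max\{\psi_\theta(x),1\}\ge\psi_\theta(x)^r$ with
\begin{equation*}
r=(1-\delta)\Big(1-a-\frac a\eta\Big)\frac\theta{\theta+a}\in(0,1).
\end{equation*}
With this choice, the terms containing $v$ cancel exactly when we apply \eqref{eq:gauss}. Uniformly in $u$ and $x$,
\begin{align*}
\frac2n\log\frac{\E[\psi_\theta(X_l)|\Gamma]}{\max\{\psi_\theta(x),1\}}
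&\le(1-r)\ell-\log\Big(1+\frac a\theta\Big)-\frac{a(1-2\eta)}{\theta+a}+O(\delta)\\
&=-a\Big[2\beta_0e^\ell(2-2\eta-\ell)-\Big(1+\frac1\eta\Big)\ell\Big]+O(a^2+\delta).
\end{align*}
The function $e^\ell(2-\ell)$ increases on $[-\eta,1]$, so it is at least $2-2\eta$ there. Hence $e^\ell(2-2\eta-\ell)\ge2-8\eta$. For large $\beta_0$, the bracket is at least $2\beta_0(2-9\eta)=2\lambda+2\eta\beta_0$. The conditional mean of \eqref{eq:ratio} is therefore at most $4\exp\big(\frac n2(-2a\eta\beta_0+O(a^2+\delta))\big)$, which is exponentially small.

If $\theta<\theta_0$, put $r=\theta/\theta_0$. Then $\psi_\theta^{\,r}=\chi\,\psi_{\theta_0}$, where $\chi=\big((e/r)^r/e\big)^{n/2}\le1$. Consequently,
\begin{equation*}
\min\Big\{1,\frac{\psi_\theta(X_l)}{\max\{\psi_\theta(x),1\}}\Big\}\le\frac{\chi\,\psi_{\theta_0}(X_l)}{\max\{\chi\,\psi_{\theta_0}(x),1\}}\le\frac{\psi_{\theta_0}(X_l)}{\max\{\psi_{\theta_0}(x),1\}},
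\end{equation*}
and the previous estimate applies with $\theta_0$ and the same $u$. This proves (P2).

\subsection{The Learned Oracle}

\emph{Property (P1).} For $t\ge0$,
\begin{equation*}
e^{-\beta_0(1-t)^2}+e^{-\beta_0(1+t)^2}=e^{-\beta_0(1-t)^2}\big(1+e^{-4\beta_0t}\big).
\end{equation*}
If $t\le1-\eta$, this is at most $2e^{-\beta_0\eta^2}\le1$ for large $\beta_0$. Otherwise it is at most $1+e^{-4(1-\eta)\beta_0}$. Since $\log p=-4(1-2\eta)\beta_0-O(\log\beta_0)$ with an absolute implied constant, both bounds are at most $1+p/4$ for large $\beta_0$. The case $t<0$ is symmetric. Bounding the contribution of the other coordinates by $1$, the integral in (P1) is at most $2^{-n}e^{pn/4}=1/N_*$.

\emph{Queries with $s<s_1$.} Define
\begin{equation*}
A(y,s)=\big\{x:\ e^{-s|x-y|^2/2}\le e^{-pn/16}\,b\big\}.
\end{equation*}
The ratio in (P2) is at most $Ke^{-pn/16}$, which is exponentially small for small $a$. For $s=0$ and large $d$, the set is all of $\R^d$.

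For (P4), let $y=x+Z/\sqrt s$, and let $Z',Z''$ be the two blocks of $Z$. The information density
\begin{equation*}
\imath=\log\frac{e^{-s|x-y|^2/2}}{\int e^{-s|x'-y|^2/2}\nu(\mathrm dx')}
\end{equation*}
is a sum over the two blocks. Sign coordinate $i$ contributes $\log\big(2/(1+e^{-2sx_iy_i})\big)$. This is at most $\log2$, and it is at most $0$ if $x_iZ'_i\le-\sqrt{s_1}$. Except with exponentially small probability, the latter happens for at least $3pn/4$ coordinates, and $|Z''|\le2\sqrt n$. The sign block then contributes at most $n(\log2-p/2)$. With $t=s\sigma^2$, the Gaussian block contributes
\begin{equation*}
\frac n2\log(1+t)-\frac{|Z''|^2}2+\frac{|\sqrt t\,\xi+Z''|^2}{2(1+t)}\le n(2t+3\sqrt t)\le\frac{pn}8,
\end{equation*}
provided $\sigma$ is small. So $\imath\le n(\log2-3p/8)$.

Under the tilt of $\nu$ at $(y,s)$, the rescaled Gaussian block has covariance at most $I_n$. Its mean has norm at most $|\xi|+|Z''|/2\le3\sqrt n$. As in the exact case, it follows that $b\ge\frac12e^{-\delta n}N\int e^{-s|x'-y|^2/2}\nu(\mathrm dx')$. Therefore
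\begin{equation*}
e^{-s|x-y|^2/2}/b\le4e^{n(\delta-p/8)}\le e^{-pn/16}.
\end{equation*}
This proves (P4), uniformly in $s<s_1$ and $x\in\cT$.

\emph{Queries with $s\ge s_1$.} Let $\sigma u$ be the Gaussian block of $y$. Put $\theta=1/(s\sigma^2)$, $\theta_1=1/(s_1\sigma^2)\ge\theta$ and $\delta'=(1+\sqrt{\theta_1})^2\delta$. Define
\begin{equation*}
A(y,s)=\begin{cases}\{x:\ |\xi-u|^2\le(\theta+\delta')n\}&\text{if }|u|^2\ge(1+\theta-\delta')n,\\ \emptyset&\text{otherwise.}\end{cases}
\end{equation*}
In (P4) we have $u=\xi+\sqrt\theta Z''$. Both conditions hold when $\big||Z''|^2-n\big|\le\delta n$ and $\langle\xi,Z''\rangle\ge-\delta n$. These fail with exponentially small probability, uniformly in $s$ and $x$.

For (P2), we may assume $\omega\ge1+\theta-\delta'$, since otherwise $w=0$. Put $\bar v=\min\{v,\theta+\delta'\}$. We claim that
\begin{equation}\label{eq:cut}
\min\Big\{1,\frac{w(X_l)}{w(x)+b}\Big\}\le\exp\Big(\frac{n\bar v-|\Xi_l-u|^2}{2\theta_1}\Big).
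\end{equation}
If $v\le\theta+\delta'$, then $x\in A(y,s)$. Siblings share their sign block, so $w(X_l)/w(x)\le\exp((nv-|\Xi_l-u|^2)/(2\theta))$. Now use $\min\{1,t\}\le t^{\theta/\theta_1}$. If $v>\theta+\delta'$, the left side of \eqref{eq:cut} vanishes unless $|\Xi_l-u|^2\le n\bar v$, in which case the right side is at least $1$. This proves the claim.

Since $v\ge\bar v$ and $\omega\ge1+\bar v-2\delta'$, we have $(1-a)v+a\omega\ge\bar v+a-2\delta'$. Apply \eqref{eq:gauss} with $\theta_1$. Then $\frac2n$ times the logarithm of the conditional mean of the right side of \eqref{eq:cut} is at most
\begin{equation*}
-\log\Big(1+\frac a{\theta_1}\Big)+\frac{a(\bar v-\theta_1)}{\theta_1(\theta_1+a)}+O(\delta)\le-a\sigma^2s_1+O(a^2+\delta),
\end{equation*}
because $\bar v\le\theta_1+\delta'$. Finally, $s_1=2\lambda+4\eta\beta_0$. The sum over the siblings is thus at most $\exp\big(\frac n2(-4a\sigma^2\eta\beta_0+O(a^2+\delta))\big)$, which proves (P2).

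Taking $\gamma$ below each of the finitely many exponents obtained above completes the proof. \hfill$\square$

\end{document}
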